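# Precision of synaptic weights required for neural waves in excitatory-inhibitory networks

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A chain of excitatory-inhibitory circuits with nearest-neighbor coupling can answer a point stimulus with a damped spatial wave many nodes long. We ask how large a relative error of the weights such a network can bear, in the worst case, before it loses stability. We study linearized, translation-invariant networks whose connections are mirror-symmetric, obey Dale's law, and have range at most one. The waves have spatial frequency $k\le\pi/3$ and decay rate $\lambda\le k/2$. With one excitatory and one inhibitory cell type, the best tolerance over all connection profiles is exactly $\tan^2(\theta/2)$, where $\tan\theta=\tan k\tanh\lambda$. At fixed sharpness $k/\lambda$, it falls as the inverse fourth power of the wavelength. A circuit with one more excitatory cell achieves the inverse square, the best exponent possible with a bounded number of laterally projecting types. Allowing any number of local types, we also find the best long-wave constant for two projecting types, and its growth with their number when the wave is sufficiently sharp.

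**Contents.** 1 Introduction · 2 Approach · 3 Results · 4 Discussion

## 1 Introduction

How precisely must a circuit be wired to produce a wave much longer than its connections? We looked for an answer with three properties:

- *Generality:* It should cover all connection strengths, profiles, and time constants, so that fragility cannot be blamed on a poor choice of parameters.
- *Observability:* It should be expressed through features of the response, such as wavelength and damping.
- *Sharpness:* The limits should be matched by actual circuits.

The question arises from the model of Gepshtein et al. (2018, 2022), in which copies of the circuit of Wilson and Cowan (1972) are coupled to their nearest neighbors. The chain has an intrinsic spatial frequency, set by the weights rather than by the width of any projection. The continuum description of the chain presumes that the intrinsic wavelength spans many nodes.

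The closest earlier work is that of Savel'ev and Gepshtein (2014). They derived the stability conditions of the discrete chain, and their formulas place weakly damped waves near the stability boundary. Rubin et al. (2015) related spatial resonance to inhibitory stabilization. Chau et al. (2025) obtained exact responses for several cell types with a particular family of profiles. Fine-tuning is also a familiar concern for neural integrators (Seung, 1996) and for Turing patterns, where extra species can relax the constraints (Diego et al., 2018; Haas and Goldstein, 2021). To our knowledge, the largest stability margin compatible with a prescribed wave has not been determined.

We pursued two lines of analysis, both for linearized networks with symmetric connections of unit range, and for waves with $k\le\pi/3$ and $\lambda\le k/2$. The first concerns the canonical circuit, with one excitatory and one inhibitory type. Its best tolerance is about $k^2\lambda^2/4$ for long waves, and it is attained by a nearest-neighbor chain.

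The second concerns larger circuits. Three cell types suffice for a tolerance of order $k\lambda$. With two projecting types and unrestricted local circuitry, the optimum is asymptotically $k\lambda$ for long waves of fixed sharpness. With $m$ projecting types it is close to $mk\lambda/\pi$, provided $m$ is large and $k/\lambda\ge m$.

## 2 Approach

Consider $n$ cell types whose rates, linearized about a uniform state, obey

$$\tau_a\,\partial_t r_a(x)=-r_a(x)+\sum_{b=1}^n s_b\int r_b(x-y)\,d\nu_{ab}(y)+j_a(x).\tag{1}$$

Here $\tau_a>0$ are time constants and $j_a$ are inputs. The sign $s_b$ is $+1$ for an excitatory type and $-1$ for an inhibitory one. The weights $\nu_{ab}$, which include the cell gains, are finite, nonnegative, even measures on $[-1,1]$. A type $b$ is *local* if every $\nu_{ab}$ is concentrated at zero, and *projecting* otherwise. Write

$$\hat\nu(\kappa)=\int\cos(\kappa y)\,d\nu(y),\qquad W_{ab}(\kappa)=s_b\hat\nu_{ab}(\kappa),\qquad F(\kappa)=\det(\mathbf 1-W(\kappa)).$$

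In a *chain*, $x$ is an integer and $\hat\nu_{ab}(q)=w_{ab}+2\tilde w_{ab}\cos q$, with weights $w$ within nodes and $\tilde w$ between nodes.

The network is *stable* if, for every real $q$, all eigenvalues of $\operatorname{diag}(\tau_a)^{-1}(W(q)-\mathbf 1)$ have negative real parts. Stability implies $F(q)>0$.

The network *carries the wave* $(k,\lambda)$ if $F(k\pm i\lambda)=0$. This condition is necessary for a term $e^{-\lambda|x|}\cos(k|x|+\text{const})$ to appear in the steady response far from a point stimulus. The wavelength is $L=2\pi/k$. Throughout, waves satisfy

$$0<k\le\pi/3,\qquad 0<\lambda\le k/2.\tag{2}$$

Thus $L$ is at least six connection ranges, and the amplitude falls by a factor of at most $e^\pi$ per period.

The network *survives errors of size* $\varepsilon\in[0,1]$ if it is stable whenever the weights are replaced by even measures satisfying $(1-\varepsilon)\nu_{ab}\le\nu'_{ab}\le(1+\varepsilon)\nu_{ab}$. The *tolerance* of a stable network is the supremum of such $\varepsilon$.

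We describe the wave by

$$\zeta=\cos(k-i\lambda)=u+iv=\rho e^{i\theta},\qquad \varepsilon_*=\tan^2\frac\theta2,$$

so that $u=\cos k\cosh\lambda$, $v=\sin k\sinh\lambda$, and $\tan\theta=\tan k\tanh\lambda$. Under (2),

$$u\ge\tfrac12,\qquad v<\tfrac12,\qquad \cos\theta>\tfrac34,\qquad \varepsilon_*<\tfrac17,\qquad \rho\le1-\varepsilon_*.\tag{3}$$

The first four bounds follow by monotonicity in $k$ and $\lambda$. For the last, $\sin k\ge0.82k$ and $\sinh\lambda\le0.53k$ give

$$1-\rho\ge\tfrac12(1-\rho^2)=\tfrac12(\sin^2k-\sinh^2\lambda)\ge0.19k^2,$$

whereas $\varepsilon_*\le\frac14\tan^2\theta\le\frac3{16}k^2$.

## 3 Results

### 3.1 Equivalent chain

We begin by comparing an arbitrary network with a chain that carries the same wave. For each profile $\nu$, let $\ell$ be the real affine function with $\ell(\zeta)=\hat\nu(k-i\lambda)$. For a chain, this is simply $\ell(t)=w+2\tilde wt$.

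Take $0<c\le\min(1,7\rho/6)$ and $q=\arccos c$. We show that $\ell$ has nonnegative coefficients and that

$$0\le\ell(c)-\hat\nu(q)\le\frac{|c-\zeta|^2}{4c^2}\,\ell(0).\tag{4}$$

By linearity, it suffices to treat a unit weight at a single distance $y$. The cases $y=0$ and $y=1$ are immediate. For $0<y<1$, the function $\ell$ interpolates $T(t)=\cos(y\arccos t)$ at $\zeta$ and $\bar\zeta$. Its slope is $\sin(ky)\sinh(\lambda y)/v\ge0$.

The function $T$ is analytic off $(-\infty,-1]$, bounded near $-1$, and $O(|t|^y)$ at infinity. Cauchy's formula around the cut gives

$$T(t)=T(0)+\int_1^\infty\Big(\frac1\xi-\frac1{\xi+t}\Big)\omega(\xi)\,d\xi,\qquad \omega(\xi)=\frac{\sin\pi y}{\pi}\sinh(y\operatorname{arccosh}\xi).$$

Since $T(0)=\cos(\pi y/2)$, we have $0\le\omega(\xi)\le\frac2\pi T(0)\sqrt{\xi^2-1}$. Interpolating under the integral, we obtain for $t\ge0$

$$\ell(t)-T(t)=|t-\zeta|^2J(t),\qquad J(t)=\int_1^\infty\frac{\omega(\xi)\,d\xi}{(\xi+t)\,|\xi+\zeta|^2}\ge0.$$

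From $\xi\ge c$, $\rho\ge6c/7$, and (3),

$$|\xi+\zeta|^2\ge(\xi+\rho)^2\cos^2\tfrac\theta2\ge\big(\tfrac{13}{14}\big)^2\,\tfrac78\,(\xi+c)^2\ge\tfrac34(\xi+c)^2.$$

Because $c^2/(\xi+c)^3$ increases with $c$ on $(0,1]$,

$$c^2J(c)\le\frac{8T(0)}{3\pi}\int_1^\infty\frac{\sqrt{\xi^2-1}}{(\xi+1)^3}\,d\xi=\frac{8T(0)}{9\pi}.$$

Together with $J(0)\ge J(c)$, this yields

$$\ell(0)=T(0)+\rho^2J(0)\ge\big(\tfrac{9\pi}8+\tfrac{36}{49}\big)c^2J(c)\ge4c^2J(c),$$

which proves (4) and the nonnegativity of $\ell(0)$.

Now suppose that $c$ and $\varepsilon$ satisfy

$$0<c\le\min(1,7\rho/6),\qquad \frac{|c-\zeta|^2}{4c^2}\le\frac{\varepsilon}{1+\varepsilon},\tag{5}$$

and put $t_\pm=(1\pm\varepsilon)c$. For $t\in[t_-,t_+]$, (4) gives

$$(1-\varepsilon)\hat\nu(q)\le(1-\varepsilon)\ell(c)\le\ell(t)\le(1+\varepsilon)\ell(c)-\varepsilon\ell(0)\le(1+\varepsilon)\hat\nu(q).$$

Each such $\ell(t)$ can therefore be produced, at the real frequency $q$, by an error of size at most $\varepsilon$. This gives the test used in the rest of the paper.

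**[R1]** *Suppose a network carries the wave and survives errors of size $\varepsilon$, and let $c$ satisfy (5). Then*

$$f=\det\big(\delta_{ab}-s_b\ell_{ab}(t_{ab})\big)$$

*is positive whenever all $t_{ab}$ lie in $[t_-,t_+]$. The real polynomial $\phi(t)$, obtained by setting all $t_{ab}=t$, vanishes at $\zeta$.*

### 3.2 Waves in the canonical circuit

With one excitatory type $E$ and one inhibitory type $I$,

$$\phi=(1-\ell_{EE})(1+\ell_{II})+\Pi,\qquad \Pi=\ell_{EI}\ell_{IE}.$$

Let $\mu$ be the coefficient of $t^2$ in $\phi$. All coefficients of $\Pi$ are nonnegative, and its coefficient of $t^2$ is at least $\mu$. Strengthen the two self-connections and weaken the two cross-connections by choosing $t_{EE}=t_{II}=t_+$ and $t_{EI}=t_{IE}=t_-$. Then

$$f=\phi(t_+)-\big[\Pi(t_+)-\Pi(t_-)\big]\le\phi(t_+)-\mu\,(t_+^2-t_-^2).\tag{6}$$

Take $\varepsilon=\varepsilon_*$ and $c=\rho/(1-\varepsilon_*)$. The first condition in (5) follows from (3). Since $\cos\theta=(1-\varepsilon_*)/(1+\varepsilon_*)$, the second follows from

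$$\frac{|c-\zeta|^2}{c^2}=1-\frac{(1-\varepsilon_*)^3}{1+\varepsilon_*}\le\frac{4\varepsilon_*}{1+\varepsilon_*}.$$

Here $t_-=\rho$ and $t_+=\rho/\cos\theta$, so $|t_+-\zeta|^2=t_+^2-t_-^2$. The wave forces $\phi(t)=\mu(t-\zeta)(t-\bar\zeta)$, and the right side of (6) is therefore zero. By [R1], the network cannot survive errors of size $\varepsilon_*$.

To see that this limit is reached, consider the chain with

$$\tilde w_{EE}=\frac u{\rho^2},\qquad \tilde w_{EI}=\tilde w_{IE}=\frac1{2\rho},\qquad \tau_E=4\tau_I,\tag{7}$$

and all other weights zero. With $c=\cos q$, it has $F(q)=(c-\zeta)(c-\bar\zeta)/\rho^2$, so it carries the wave. After errors of size $\varepsilon<\varepsilon_*$, this determinant is at least

$$1-2(1+\varepsilon)\cos\theta\,\frac{|c|}\rho+(1-\varepsilon)^2\frac{c^2}{\rho^2},$$

which is positive because $(1+\varepsilon)\cos\theta<1-\varepsilon$. The perturbed self-excitation is less than $2/\rho\le4$, so the trace of the dynamical matrix is less than $3/\tau_E-1/\tau_I<0$. The chain thus remains stable. In summary:

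**[R2]** *Among stable networks (1) with one excitatory and one inhibitory type that carry a wave satisfying (2), the largest tolerance is exactly*

$$\varepsilon_*=\tan^2\!\Big(\tfrac12\arctan(\tan k\,\tanh\lambda)\Big).$$

*It is attained by the chain (7). As $k\to0$, $\varepsilon_*\sim k^2\lambda^2/4$.*

### 3.3 Tuning curves

For the canonical chain, a similar bound can be read from responses to gratings, without assuming that a wave is present. The steady response of either cell to the stimulus $\cos qx$, shared between the cells in any fixed ratio, has amplitude $\mathcal E(q)=N(c)/\phi(c)$. Here $c=\cos q$, $N$ is affine, and $\phi(\cos q)=F(q)$.

Suppose $\mathcal E$ has a positive peak at $q_0\in(0,\pi/2)$ and takes half its peak value at $q_-$ and $q_+$, where $0\le q_-<q_0<q_+\le\pi$. Let $c_0$ and $c_\pm$ be the corresponding cosines. The polynomial $\phi-N/\mathcal E(q_0)$ has a double zero at $c_0$, so it equals $\mu(c-c_0)^2$.

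Consequently $\phi(c_\pm)=2\mu(c_\pm-c_0)^2$, and stability gives $\mu>0$. The polynomial $\phi-2\mu(c-c_0)^2$ must then equal $-\mu(c-c_-)(c-c_+)$, whence

$$\phi(c_0)=\mu\,(c_--c_0)(c_0-c_+).$$

Apply errors $\pm\varepsilon$ to the lateral weights at $c=c_0/(1+\varepsilon)$, as in (6). The perturbed determinant is at most $\phi(c_0)-4\mu c_0^2\varepsilon/(1+\varepsilon)^2$. Therefore:

**[R3]** *A canonical chain with such a tuning curve survives errors of size $\varepsilon$ only if*

$$\frac{4\varepsilon}{(1+\varepsilon)^2}<\frac{(\cos q_--\cos q_0)(\cos q_0-\cos q_+)}{\cos^2q_0}.$$

At a fixed bandwidth in octaves, the right side is of order $q_0^4$. Broad tuning is thus subject to the same fourth-power limit.

### 3.4 Positive feedback loops

Next we ask what a larger circuit needs in order to escape this limit. Draw an arrow from type $b$ to type $a$ when $\nu_{ab}\ne0$. Call a directed cycle, possibly of length one, a *positive loop* if it contains an even number of inhibitory types. Suppose one type $H$ lies on every positive loop, and the total weight received by each type is at most $\Omega$.

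The function $F$ is entire in $\kappa^2$. On $|\kappa^2|=4$ its modulus is at most $(1+4\Omega)^n$, because $\cosh2<4$. It vanishes at the two points $\kappa^2=(k\pm i\lambda)^2$, which have modulus less than 2. Dividing out these zeros and applying the maximum principle at $q=\sqrt{k^2-\lambda^2}$ gives

$$F(q)\le(1+4\Omega)^nk^2\lambda^2.$$

Let $F_H$ be the determinant with type $H$ deleted. It is a sum, over collections of disjoint cycles, of the product of the negated cycle gains. The empty collection contributes 1. Every other term is nonnegative, since $\hat\nu_{ab}(q)\ge0$ and no positive loop remains. Hence $F_H(q)\ge1$.

Multiplying all outputs of $H$ by $1+\varepsilon$ changes $F(q)$ to $(1+\varepsilon)F(q)-\varepsilon F_H(q)$. Stability then requires $\varepsilon<2F(q)$.

**[R4]** *Suppose a stable network of $n$ types carries the wave, each type receives total weight at most $\Omega$, and one type lies on every positive loop. Then its tolerance is at most $2(1+4\Omega)^nk^2\lambda^2$.*

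### 3.5 Three-cell circuit

This suggests adding a second source of positive feedback. Consider a chain with excitatory cells $E_1,E_2$ of time constant 1 and an inhibitory cell $I$ of time constant $\tau\in(0,1]$. Let $(Sr)(x)=\frac12[r(x+1)+r(x-1)]$, and choose the recurrent inputs

$$\begin{aligned}
\mathcal W_1&=(1-v+S)\,r_1+u\,r_2-S\,r_I,\\
\mathcal W_2&=S\,r_1+(1-v+u)\,r_2-u\,r_I,\\
\mathcal W_I&=(1-\tau)(r_1+r_2)+\tau(\mathcal W_1+\mathcal W_2).
\end{aligned}\tag{8}$$

All signs obey Dale's law, no connection has total weight above 3, and $E_2$ is local. A stimulus $j$ supplies the inputs $(j_1,j_2,j_I)=(j,0,\tau j)$.

In this section we allow errors of size $\varepsilon$ that differ from synapse to synapse and vary in time. They add terms $\Delta_1,\Delta_2,\Delta_I$ to the three inputs. In the variables $\psi=r_1+ir_2$ and $z=r_I-r_1-r_2$, the equations become

$$\begin{aligned}
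\dot\psi&=-v\psi+i(S-u)\psi-(S+iu)z+j+\Delta_1+i\Delta_2,\\
\tau\dot z&=-z+\Delta_I-\tau(\Delta_1+\Delta_2).
\end{aligned}\tag{9}$$

Without errors, $z$ decays and $\psi$ obeys a damped lattice Schrödinger equation. We find $F(q)=(\cos q-u)^2+v^2$, and the tuning curve of $E_1$ is $v/F(q)$. This is the same wave as in chain (7).

Let $P=\|\psi\|$ and $Z=\|z\|$, with norms in $\ell^2(\mathbb Z)$. From (8) and $\|r_I\|\le\|r_1\|+\|r_2\|+Z$, we have $\|\Delta_1\|\le\varepsilon d_1$ and $\|\Delta_2\|\le\varepsilon d_2$, where

$$d_1=3\|r_1\|+2\|r_2\|+Z,\qquad d_2=2\|r_1\|+3\|r_2\|+Z.$$

Likewise $\|\Delta_I\|\le\varepsilon[(1-\tau)(\|r_1\|+\|r_2\|)+\tau(d_1+d_2)]$. Hence

$$\|\Delta_1+i\Delta_2\|\le\varepsilon(5P+\sqrt2Z),\qquad \|\Delta_I-\tau(\Delta_1+\Delta_2)\|\le\varepsilon\big[\sqrt2(1+9\tau)P+4\tau Z\big].$$

Since $S$ is self-adjoint, (9) with $j=0$ gives, for upper right derivatives,

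$$\dot P\le-(v-5\varepsilon)P+\sqrt2(1+\varepsilon)Z,\qquad \tau\dot Z\le\sqrt2(1+9\tau)\varepsilon P-(1-4\tau\varepsilon)Z.$$

The off-diagonal coefficients are nonnegative. By comparison, $P$ and $Z$ decay exponentially if $4\tau\varepsilon<1$ and

$$\varepsilon\Lambda<v,\qquad \Lambda=5+\frac{2(1+9\tau)(1+\varepsilon)}{1-4\tau\varepsilon}.$$

Suppose $\varepsilon\le v/(8+20\tau)$. Since $v<\frac12$, we have $4\tau\varepsilon<1$ and $\varepsilon(2+30\tau+80\tau^2)<1+2\tau$. The latter inequality is equivalent to $\Lambda<8+20\tau$, so the condition for decay holds.

The response is preserved as well. Let the errors and the stimulus $j\in\ell^2$ be static, and let $\psi$ and $\psi_0$ be the steady responses with and without errors. The second line of (9) gives $(1-4\tau\varepsilon)Z\le\sqrt2(1+9\tau)\varepsilon P$. The first line then gives

$$v\|\psi-\psi_0\|\le5\varepsilon P+\sqrt2(1+\varepsilon)Z\le\varepsilon\Lambda\|\psi\|.$$

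In summary:

**[R5]** *For every wave satisfying (2), chain (8) carries the wave and remains exponentially stable under errors of size*

$$\frac{\sin k\,\sinh\lambda}{8+20\tau},$$

*even if they vary in space and time. If static errors are at most a fraction $\eta<1$ of this size, then $\|\psi-\psi_0\|\le\frac{\eta}{1-\eta}\|\psi_0\|$ for every static stimulus in $\ell^2$.*

### 3.6 Variation of the number of projecting types

Let $\varepsilon_m$ be the supremum of the tolerances of stable networks that carry the wave and have at most $m$ projecting types. The number of local types, the weights, and the time constants are unrestricted.

In [R1], the columns of local types are constant. Using one variable for each projecting column makes $f$ a function $f(t_1,\dots,t_m)$ that is affine in each variable.

**One projecting type.** Here $\phi$ is real and affine and vanishes at the nonreal point $\zeta$, so $\phi\equiv0$. With $c$ chosen as in Section 3.2, [R1] gives $\varepsilon_1\le\varepsilon_*$.

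**A general bound.** For $m\ge2$ we use the classical device of expanding a multi-affine function in its vertex values (Zadeh and Desoer, 1963; compare Kellogg, 1972). Put $c=u$ and $\varepsilon=\cot(\pi/2m)\tan\theta$. We may assume $\varepsilon\le1$, and then (5) holds because $\tan\theta\le\varepsilon$. If the network survived these errors, [R1] would give

$$\phi(t)=\sum_{l=0}^m b_l\,(t-t_-)^l(t_+-t)^{m-l},\qquad b_l>0.\tag{10}$$

But $(\zeta-t_-)/(t_+-\zeta)=e^{i\pi/m}$, and $\sum_l b_le^{i\pi l/m}$ has positive imaginary part. This contradicts $\phi(\zeta)=0$. Thus

$$\varepsilon_m\le\cot(\pi/2m)\tan\theta.\tag{11}$$

In the rest of this section, $k\to0$ with the sharpness $Q=k/\lambda\ge2$ fixed, so that $\tan\theta\sim k\lambda$.

**Circuits with local relays.** Let $m$ be even, and let $B$ be the skew-symmetric $m\times m$ matrix with all entries above the diagonal equal to 1, a standard extremal example (Rump, 1997). Its principal minors equal 1 in even order and 0 in odd order. For $X=\operatorname{diag}(x_a)$, therefore,

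$$2\det(B-X)=\prod_a(1+x_a)+\prod_a(1-x_a).\tag{12}$$

Call $\max x_a-\min x_a$ the *spread* of $X$. Put $\beta=1$ for $m=2$ and $\beta=\frac12$ for $m\ge4$. Expression (12) is positive whenever the spread is below $2\beta$. For $m=2$ it equals $2(1+x_1x_2)$, and $x_1x_2>-1$. For $m\ge4$, either all $|x_a|<1$, or all $x_a$ have the same strict sign. In the first case both products are positive. In the second, the product of larger modulus is positive.

Set $h=\cot(\pi/2m)\tan\theta$. Take $m$ excitatory types, with rates $p_a$ and time constant $h$. Each excites its own type on the neighboring nodes with $\tilde w=1/(2u)$.

All other cells are local *relays*. A relay from $b$ to $a$ with gain $\gamma$ receives weight 1 from type $b$ and sends weight $h|\gamma|$ to type $a$. It is excitatory or inhibitory according to the sign of $\gamma$. Let $-K_{ab}$ be the sum of the gains from $b$ to $a$. We will arrange that $K=B$. Then

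$$F(q)=h^m\det(B-x\mathbf 1),\qquad x=\frac{\cos q/u-1}{h}.$$

By (12), this vanishes at $\cos q=\zeta$, where $x=i\tan(\pi/2m)$. The chain therefore carries the wave, and it remains to make it stable.

Fix $0<\sigma<\sigma'<\beta$ and allow errors of size $\sigma h$. Each Fourier mode obeys

$$\dot p_a=x_ap_a+\sum_{\alpha\text{ into }a}\gamma_\alpha y_\alpha,\qquad \tau_\alpha\dot y_\alpha=-y_\alpha+p_{b(\alpha)},\tag{13}$$

where $\alpha$ indexes the relays and $b(\alpha)$ is the source of relay $\alpha$. Here $x_a=[(1+e_a)\cos q/u-1]/h$ with $|e_a|\le\sigma h$. After rescaling $y_\alpha$, the remaining errors multiply each gain by $1+O(h)$.

For small $k$, the matrix $X$ belongs to the set $\mathcal X$ of diagonal matrices with spread at most $2\sigma'$ and entries at most $A-1$. The constant $A\ge1$ depends only on $Q$ and $m$. We choose the relays in two stages, independently of $k$.

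First install relays with a common time constant $\tau_0$ that produce $K_0=A\mathbf 1+B$. An eigenvalue $\chi$ of (13) with $\operatorname{Re}\chi\ge0$ would satisfy

$$\chi=p^*Xp-\frac{p^*K_0p}{1+\tau_0\chi}$$

for some unit vector $p$. This forces $|\chi|\le A+2\|K_0\|$. Since $\operatorname{Re}p^*K_0p=A$, it also forces $\operatorname{Re}\chi\le-1+\tau_0\|K_0\||\chi|$. For small $\tau_0$ these are incompatible, so the system is stable throughout $\mathcal X$.

Then cancel $A\mathbf 1$ with successively slower relays, following the idea of Fisher and Fuller (1958). Choose an integer $M$ with $\delta=A/M<2(\beta-\sigma')$. Add relays from $a$ to $a$ with gain $\delta$, cycling $M$ times through $a=1,\dots,m$. At every step, $K-B$ is diagonal with spread at most $\delta$. Hence $\det(K-X)>0$ on $\mathcal X$, and at the end $K=B$.

To choose the time constants, let $\Gamma$ be the sum of $|\gamma_\alpha|$ over both stages. If all $x_a<-2\Gamma$ and $\operatorname{Re}\chi\ge0$, then $\|(\chi-X)p\|>2\Gamma\|p\|$. In that case (13) is stable for any time constants, even with the gains doubled. The rest of $\mathcal X$ is compact.

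On this compact set, as the time constant of a new relay tends to infinity, the spectrum tends uniformly to the previous stable spectrum together with one zero. For a large enough time constant, only one eigenvalue is in doubt, and it is real. The product of the negated eigenvalues is $\det(K-X)/\prod_\alpha\tau_\alpha>0$, so that eigenvalue is negative.

By induction, the final system is stable on $\mathcal X$. By compactness, it stays so when the gains change by factors $1+O(h)$ with $h$ small. Letting $\sigma\to\beta$, we obtain

$$\liminf_{k\to0}\frac{\varepsilon_m}{k\lambda}\ge\beta\cot\frac{\pi}{2m}\qquad(m\text{ even}).\tag{14}$$

**Many projecting types.** Bounds (11) and (14) agree for $m=2$, but differ by a factor of two for larger even $m$. Testing stability at several frequencies shows that the lower bound gives the correct growth. Let $Q\ge m$, and put

$$R=2\sqrt{m\log m},\qquad C=\frac{m+2R}{\pi-2/m}.$$

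Take $m$ so large that $C\le0.35m$ and $R/m\le\frac14$. Now set $h=C\tan\theta$, and suppose a network survives errors of size $\varepsilon=h/(1-2h)$.

For small $k$, every $c=u(1+hy)$ with $|y|\le\frac54$ satisfies (5). Indeed, $|c-\zeta|=O(h)$, and $c\le1$ because $\frac54h\le(0.4375+o(1))k^2$ while $1/u-1\sim\frac12(1-Q^{-2})k^2$. Also $\varepsilon c\ge hu$. By [R1], the multi-affine function

$$g(x_1,\dots,x_m)=f\big(u(1+hx_1),\dots,u(1+hx_m)\big)/\phi(u)$$

is positive on each cube $[y-1,y+1]^m$ with $|y|\le\frac54$.

Starting from $(x,\dots,x)$ with $|x|\le\frac14$, we can therefore move any one coordinate by $\pm2$ without losing positivity. Hence $|\partial_ag|\le g/2$ at that point. It follows that $G(x)=g(x,\dots,x)$ satisfies $G(x)\le e^{m|x|/2}$ for $|x|\le\frac14$.

As in (10), write $G(x)=\sum_lb_l(1+x)^l(1-x)^{m-l}$, where now the positive $b_l$ sum to one. Let the random variable $Y$ equal $2l-m$ with probability $b_l$. Then

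$$\mathbb E\,e^{\xi Y}=\cosh^m\!\xi\;G(\tanh\xi).\tag{15}$$

For real $|\xi|\le\frac14$, this is at most $e^{m|\xi|/2+m\xi^2/2}$. Markov's inequality with $\xi=\pm R/m$ gives $\mathbb P(|Y|>m/2+R)\le2m^{-2}$.

The wave requires $G(i/C)=0$. By (15), this implies $\mathbb E\cos(Y\arctan(1/C))=0$. But $(m/2+R)/C=\pi/2-1/m$, so the expectation is at least

$$(1-2m^{-2})\sin(1/m)-2m^{-2}>0.$$

The contradiction shows that $\limsup_{k\to0}\varepsilon_m/(k\lambda)\le C$. Using $\varepsilon_m\ge\varepsilon_{m-1}$ for odd $m$, we can summarize this section as follows.

**[R6]** *For every wave satisfying (2), $\varepsilon_1\le\tan^2(\theta/2)$, and $\varepsilon_m\le\cot(\pi/2m)\tan\theta$ for $m\ge2$. As $k\to0$ at fixed $Q=k/\lambda$,*

$$\varepsilon_2\sim k\lambda.$$

*If $2\le m\le Q$, every limit point of $\varepsilon_m/(k\lambda)$ equals $m/\pi+O(\sqrt{m\log m})$, with an absolute implied constant.*

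## 4 Discussion

We asked how much error in its weights a network can bear while carrying a prescribed wave. The answer depends strongly on the circuit within each node.

**Cost of a long wave.** Consider a wave that decays by a factor $e$ per period, so that $\lambda=1/L$. The best canonical network then tolerates errors of about $\pi^2/L^4$. The table compares this limit with the guarantee for the three-cell circuit at $\tau=1/4$.

| Wavelength $L$, in connection ranges | Best canonical network [R2] | Three-cell circuit, at least [R5] |
|---|---|---|
| 10 | $1.3\times10^{-3}$ | $4.5\times10^{-3}$ |
| 30 | $1.3\times10^{-5}$ | $5.3\times10^{-4}$ |
| 100 | $9.9\times10^{-8}$ | $4.8\times10^{-5}$ |

The parameters of Figure 2A of Savel'ev and Gepshtein (2014) give $\zeta\approx0.8+0.091i$. No canonical network of that range carrying that wave survives errors of 0.33%. Stronger weights, different time constants, and different profiles cannot raise the limit.

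**Role of circuit structure.** Escaping the fourth-power law requires at least two projecting types. In circuits of bounded size and weight, it also requires that no single type lie on all positive loops. The canonical chain meets the first condition but fails the second. Circuit (8) meets both, and by (11) its tolerance has the best order possible for any bounded number of projecting types.

**Scope.** The results concern linear stability under worst-case errors. They do not cover asymmetric or unbounded connection profiles, or the nonlinear response at high contrast. Independent random errors in a finite chain may partly average out, and we have not determined their effect. The constant in [R5] is not claimed to be optimal. The relay circuits use many local cells with widely separated time constants, so they serve to establish sharpness and are not proposed as models of cortex.
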